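\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Cond}[Thm]{Condition}
\newtheorem{Alg}[Thm]{Algorithm}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Law}{\mathcal{L}_m}
\newcommand{\Hs}{\mathcal{H}_s(L)}
\newcommand{\copb}{\mathbb{C}_n^{\beta}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{The Limits of Resampling Ranks\\ with Empirical Beta Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
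\maketitle

\begin{abstract}
The smoothed beta bootstrap approximates the distribution of a rank statistic by
sampling from the empirical beta copula. We ask for which resample sizes $m$ a
sample of size $n$ allows such an approximation for all rank statistics at once,
that is, in total variation. We answer the question, up to logarithmic factors,
for bivariate copulas with an $s$-H\"older density bounded away from zero. In the
minimax sense, the critical size is $m=n^{(1+s)/(3+s)}$ for $0<s\le1$ and
$m=n^{s/(s+1)}$ for $s\ge1$. Beyond it, the worst-case error of every procedure
tends to one, even if the margins are known. The smoothed beta bootstrap attains
the critical exponent for all $s\le1$, without any tuning, and for no $s>1$.
Indeed, an explicit rank statistic separates the bootstrap law from the true one
whenever $m/\sqrt n\to\infty$, $m\le n$, and the copula has a bounded density.
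This includes the usual choice $m=n$.
\end{abstract}

\section{Introduction}

Let $X_i=(X_{i1},X_{i2})$, $i\in\{1,\ldots,n\}$, be independent copies of a random
vector with continuous margins $F_1,F_2$ and copula $C$. Put $U_{ij}=F_j(X_{ij})$,
and write $R_{ij,n}$ for the rank of $X_{ij}$ in the $j$th component sample. We
identify a copula with the probability measure that it defines. If $\beta_r$
denotes the beta distribution with parameters $r$ and $n+1-r$, the empirical beta
copula \cite{SST} is the mixture
\[
  \copb=\frac1n\sum_{i=1}^n\beta_{R_{i1,n}}\otimes\beta_{R_{i2,n}} .
\]
Kiriliouk, Segers and Tsukahara \cite{KST} proved that samples from $\copb$ yield
a consistent bootstrap of the empirical copula process. In their Section~3.3, they
propose the same scheme for the distribution of a general rank statistic, and call
it the smoothed beta bootstrap. Their result covers sufficiently regular
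functionals of the empirical copula process. Our aim is to determine how far it
extends to arbitrary rank statistics, and whether another scheme could go further.

For a distribution $\mu$ on the plane with continuous margins, let $\Law(\mu)$ be
the law of the ranks $\bR=(R_1,\ldots,R_m)$, $R_i=(R_{i1},R_{i2})$, of $m$
independent draws from $\mu$. A resampling scheme of size $m$ produces an estimator
$\hat P$ of $\Law(C)$. We measure its error by
\[
  \TV\bigl(\hat P,\Law(C)\bigr)=\sup_B\,\bigl|\hat P(B)-\Law(C)(B)\bigr| .
\]
This is the largest error committed on any probability concerning any rank
statistic of $m$ observations. It is the relevant quantity when the resample is
generated before its use is known, or when the statistic is chosen in the light of
the data.

Suppose that $C$ has an $s$-H\"older density that is bounded away from zero. We
show that the number of observations needed to estimate $\Law(C)$, in the minimax
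sense and up to logarithmic factors, is
\begin{equation}\label{eq:N}
  N_s(m)=m^{1+2/\alpha},\qquad \alpha=\max(1+s,\,2s).
\end{equation}
For $s\ge1$, this is the number suggested by density estimation. For $s<1$, it is
smaller by a power of $m$, because ranks conceal the fine structure of the density.
They conceal only part of it, however: a rough density serves as a ruler against
which the positions of the points can be read off from their ranks. The smoothed
beta bootstrap achieves \eqref{eq:N}, up to logarithmic factors, when $s\le1$. On
the other hand, it fails for $\sqrt n\ll m\le n$ at every copula with a bounded
density.

Section~\ref{sec:review} recalls earlier work and introduces the smoothness
condition. The lower bound, the matching upper bounds, and the counterexample are
stated in Section~\ref{sec:main}. Section~\ref{sec:comp} compares the resulting
exponents, and Section~\ref{sec:concl} lists some open questions. The proofs are
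collected in the Appendix.

\section{Review on approximating the distribution of ranks}\label{sec:review}

\subsection{Bootstrap and subsampling}

The consistency theorems of \cite{KST} hold in $\ell^\infty([0,1]^d)$, under
continuity of the first-order partial derivatives of $C$. They are extended to
data-adaptive smoothers in \cite{KY}, and subsampling versions are given in
\cite{KS}. All these results concern weak convergence of a process. They give no
control in total variation.

Let $\hat P^{\mathrm{sub}}_{m,n}$ be the conditional law, given the data, of the
ranks of $m$ observations drawn without replacement and ranked among themselves.
For a fixed event $B$, the quantity $\hat P^{\mathrm{sub}}_{m,n}(B)$ is an unbiased
$U$-statistic with variance at most $m/(4n)$. Hence $m=o(n)$ suffices for one
statistic at a time; this is the principle behind \cite{PR}. For all events at
once, the same variance bound gives only an error of order $(m!\,m/n)^{1/2}$.

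\subsection{Pattern frequencies}

In combinatorics, bivariate copulas are called permutons, and the unordered set
$\{R_1,\ldots,R_m\}$ is called a pattern. For fixed $m$, the convergence of pattern
frequencies is the subject of \cite{HKMRS}; see \cite{BFW,Gru} for surveys and
\cite{BG} for statistical applications. For growing $m$, the closest results that
we know concern the independence copula. Pinsky \cite{Pin} proved a law of large
numbers for the frequency of the increasing pattern when $m=o(n^{2/5})$. He and
Kwan \cite{HK} showed that almost all patterns of length $m$ occur when $n$ is a
sufficiently large multiple of $m^2$. Neither result determines the distribution of
the patterns as a whole.

\subsection{Estimating the copula density}

Throughout, $|x|$ is the maximum norm of $x\in\mathbb R^2$, and $s>0$ and $L>1$ are
fixed.

\begin{Cond}\label{cond}
Put $r=\lceil s\rceil-1$. The copula $C$ has a density $c\ge1/L$ on $[0,1]^2$. The
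function $c$ and its partial derivatives up to order $r$ are bounded by $L$ in
absolute value. Each derivative $f$ of order $r$ satisfies
$|f(x)-f(y)|\le L|x-y|^{s-r}$, where $f=c$ if $r=0$.
\end{Cond}

We write $\Hs$ for the class of these copulas. Its members satisfy the smoothness
condition of \cite{KST}. The usual squared $L^2$ rate for estimating $c$ is
$n^{-s/(s+1)}$; see \cite{GMT} for estimators based on ranks. Sampling from an
estimator with this accuracy is valid for $m=o(n^{s/(s+1)})$. This benchmark makes
no use of the fact that only the ranks of the resample matter.

\section{Resampling all rank statistics at once}\label{sec:main}

\subsection{A lower bound for every procedure}

In the following theorem, an estimator is any random probability measure
constructed from $U_1,\ldots,U_n$ and independent randomization. Thus it may use
the true margins, as well as $s$ and $L$.

\begin{Thm}\label{thm:lower}
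Let $s>0$ and $m=m_n\le n$. If $N_s(m)/(n\log^4n)\to\infty$, then
\[
  \inf_{\hat P}\ \sup_{C\in\Hs}\E\,\TV\bigl(\hat P,\Law(C)\bigr)\to1,
  \qquad n\to\infty .
\]
\end{Thm}

The following heuristic explains the exponent for $s\le1$. Move one point
horizontally by $\delta$, and deform a vertical strip of width $w$ around it so
that all ranks are preserved. The information carried by this deformation is of
order $m\delta^2/w+mw\delta^{2s}$. The first term comes from the Jacobian, and the
second from the change in the density. The best width is $w=\delta^{1-s}$, and the
deformation becomes detectable at $\delta=m^{-1/(1+s)}$. One thus expects the ranks
to see $\delta^{-2}$ parameters of the density, which leads to the sample size
$m\delta^{-2}=N_s(m)$.

For $s<1$, this $\delta$ is much smaller than the distance $m^{-1/2}$ between a
point and its normalized rank. The main step in the proof of
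Theorem~\ref{thm:lower} is to construct a density for which the ranks do achieve
nearly this resolution.

\subsection{Drawing samples from the empirical beta copula}

We allow an arbitrary resample size in the scheme of \cite{KST}.

\begin{Alg}[Smoothed beta bootstrap of size $m$]\label{alg}
\leavevmode
\begin{enumerate}
\item Choose $I_1,\ldots,I_m$ independently and uniformly from $\{1,\ldots,n\}$.
\item Given these indices, draw all $V_{lj}\sim\beta_{R_{I_lj,n}}$ independently.
\item Return the ranks of $V_1,\ldots,V_m$. Their conditional law is $\Law(\copb)$.
\end{enumerate}
\end{Alg}

Put $\rho_{m,n}=N_s(m)\log^5n/n$. We first treat subsampling, on which the analysis
of Algorithm~\ref{alg} rests. In the upper bounds, $n\ge3$, $2\le m\le n$, and
$\kappa$ depends only on $s$ and $L$.

\begin{Prop}\label{prop:sub}
If $0<s\le1$, then
\[
  \sup_{C\in\Hs}\E\,\TV\bigl(\hat P^{\mathrm{sub}}_{m,n},\Law(C)\bigr)
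  \le\kappa\,\rho_{m,n}^{1/2}.
\]
\end{Prop}

The same bound holds for the straightforward bootstrap of size $m$, however ties
are broken, since ties occur with probability at most $m^2/(2n)\le\rho_{m,n}$.
Passing to the empirical beta copula takes more work. The beta variables move the
points by about $n^{-1/2}$, so that typically some $m^2/\sqrt n$ pairs change
order. This number is large in the range of interest.

\begin{Thm}\label{thm:beta}
If $0<s\le1$, then
\[
  \sup_{C\in\Hs}\E\,\TV\bigl(\Law(\copb),\Law(C)\bigr)\le\kappa\,\rho_{m,n}^{1/4}.
\]
\end{Thm}

\subsection{A rank statistic for which the smoothed beta bootstrap fails}

Once $m$ exceeds $\sqrt n$, some indices in Algorithm~\ref{alg} are repeated.
Smoothing removes the resulting ties, but it leaves pairs of points that are too
close to each other. Put $q=(m^2/n)^{1/20}$, and let $T(\bR)$ be the number of
pairs $i<l$ such that
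\[
  \max(R_{i1},R_{l1})\le mq^{-16},\qquad
  |R_{i1}-R_{l1}|\le q^3,\qquad
  |R_{i2}-R_{l2}|\le q^{11}.
\]

\begin{Thm}\label{thm:sat}
Let $m=m_n\le n$ and $m/\sqrt n\to\infty$. Uniformly over all copulas $C$ with a
density bounded by $L$, and over all data sets without ties,
\[
  \Law(C)(T>0)\to0,\qquad \Law(\copb)(T>0)\to1 .
\]
\end{Thm}

The statistic $T$ depends only on $m$ and $n$. The case $m=n$ shows that the
proposal in \cite[Section~3.3]{KST} needs a restriction on the statistic, even at
the independence copula. There is no conflict with the weak convergence results of
that paper, which do not apply to $T$.

For $s>1$, the barrier at $\sqrt n$ can be passed by stronger smoothing. The next
statement is a routine consequence of density estimation, in the spirit of
\cite{GMT}. We include it to show that Theorem~\ref{thm:lower} is sharp for all $s$.

\begin{Prop}\label{prop:smooth}
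If $s>1$, there is a copula $\hat C_n$, depending only on $s$ and the ranks of the
data, such that
\[
  \sup_{C\in\Hs}\E\,\TV\bigl(\Law(\hat C_n),\Law(C)\bigr)
  \le\kappa\,m^{1/2}(\log n/n)^{s/(2s+2)} .
\]
\end{Prop}

\section{Comparison of the critical exponents}\label{sec:comp}

Let $m=\lfloor n^\gamma\rfloor$ with $0<\gamma\le1$. We say that a risk has
critical exponent $\gamma^*$ if it tends to zero for $\gamma<\gamma^*$ and to one
for $\gamma>\gamma^*$.

\begin{Cor}\label{cor}
Over $\Hs$, the minimax total variation risk has critical exponent
$\alpha/(\alpha+2)$. The worst-case risk of the smoothed beta bootstrap has
critical exponent $\min\{\alpha/(\alpha+2),1/2\}$. The two coincide if and only if
$s\le1$.
\end{Cor}

\begin{table}[ht]
\centering
\caption{Exponents of the admissible resample size over $\Hs$.}
\smallskip
\begin{tabular}{lccc}
\toprule
 & $0<s<1$ & $s=1$ & $s>1$\\
\midrule
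Best possible procedure & $(1+s)/(3+s)$ & $1/2$ & $s/(s+1)$\\
Smoothed beta bootstrap & $(1+s)/(3+s)$ & $1/2$ & $1/2$\\
Benchmark from density estimation & $s/(s+1)$ & $1/2$ & $s/(s+1)$\\
\bottomrule
\end{tabular}
\end{table}

At $s=1/2$, for instance, the benchmark is $1/3$, whereas the smoothed beta
bootstrap reaches $3/7$. At any fixed copula with a positive Lipschitz density,
such as a Frank copula, the scheme is consistent in total variation for
$m=o(\sqrt n/\log^{5/2}n)$ and inconsistent for $\sqrt n\ll m\le n$.

Proposition~\ref{prop:sub} also has a combinatorial consequence. In a uniform
random permutation of length $n$, the distribution of the patterns of length $m$ is
asymptotically uniform in total variation if $m=o(\sqrt n/\log^{5/2}n)$. This is
sharp up to the logarithm, because $\binom nm=o(m!)$ for $m\ge3\sqrt n$.

\section{Concluding remarks}\label{sec:concl}

For bivariate H\"older densities that are bounded away from zero, we have found the
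largest exponent of the resample size at which all rank statistics can be
approximated together. The smoothed beta bootstrap adapts to every smoothness level
up to Lipschitz continuity, and it gains nothing from further smoothness.

We have not determined the exact powers of $\log n$, nor the exact rate at which
the risk vanishes below the threshold. Condition~\ref{cond} excludes unbounded
densities, such as those of the Clayton and Gumbel--Hougaard families. Higher
dimensions also remain open: the proof of Proposition~\ref{prop:sub} uses the fact
that, in the plane, a square of side $m^{-1/2}$ contains few of the $m$ points.

\appendix
\section{Appendix: Mathematical proofs}

We write $a\lesssim b$ if $a\le\kappa b$ for a constant $\kappa$ depending only on
$s$ and $L$; the value of $\kappa$ may change from line to line. Put
$\lambda=\log n$. The symbols $\|\cdot\|$, $\KL$, and $I(\cdot\,;\cdot)$ denote the
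Euclidean norm, Kullback--Leibler divergence, and mutual information. A generic
sample of size $m$ is denoted by $Y_1,\ldots,Y_m$, and its ranks by $\bR$. We use
three known facts.

First, let $G_n$ be the empirical distribution function of $n$ independent uniform
variables. With probability $1-O(n^{-2})$,
\begin{equation}\label{eq:osc}
  |G_n(v)-G_n(u)-(v-u)|\lesssim\sqrt{(v-u)\log n/n}+\log n/n
  \quad\text{for all }0\le u\le v\le1 .
\end{equation}
This follows from Bernstein's inequality, a union bound over the intervals with
endpoints in $n^{-1}\mathbb Z$, and monotonicity.

Second, by \cite[Section~4.2]{Rei}, uniformly in $1\le r\le n$,
\begin{equation}\label{eq:reiss}
  \TV\Bigl(\beta_r,\ \mathcal N\Bigl(\frac r{n+1},\frac{r(n+1-r)}{(n+1)^3}\Bigr)\Bigr)
  \lesssim\Bigl\{\frac n{r(n+1-r)}\Bigr\}^{1/2}.
\end{equation}

Third, if $A$ is a vector of independent uniform signs and $W$ is a bounded random
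vector of the same length, then
\begin{equation}\label{eq:info}
  |\E\langle A,W\rangle|\le\{2\,I(A;W)\,\E\|W\|^2\}^{1/2}.
\end{equation}
Indeed, the variational formula for $\KL$, applied given $W$, yields
$u\,\E\langle A,W\rangle\le I(A;W)+u^2\E\|W\|^2/2$ for all real $u$. This argument
is that of \cite{RZ}.

\subsection*{Proof of Theorem~\ref{thm:lower}}

The hypothesis implies $m\to\infty$. Put $\ell=\log m$ and
$K=\lfloor m^{1/\alpha}/\ell^2\rfloor$. Choose a smooth function $\varphi$ with
compact support in $(0,1)$ such that $\int\varphi=0$ and $\int\varphi^2=1$. For
$z\in\{0,\ldots,K-1\}^2$ and $b\in\mathbb R^{K^2}$, set
\[
  \psi_z(x)=\varphi(Kx_1-z_1)\varphi(Kx_2-z_2),\qquad
  c_b=1+\sum_zb_z\psi_z,\qquad
  v_z=\sum_{i=1}^m\psi_z(Y_i).
\]
The $\psi_z$ have disjoint supports and $\int\psi_z^2=K^{-2}$. Let
$\eta=\eta_0K^{-s}$. If $\eta_0=\eta_0(s,L)>0$ is small enough, then $c_b$ is the
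density of a copula in $\Hs$ whenever $\max_z|b_z|\le2\eta$. For a sample from such
a density,
\begin{equation}\label{eq:mom}
  \E v=mK^{-2}b,\qquad
  \E\|v\|^2=m\{1+O(\eta)\}+m(m-1)K^{-4}\|b\|^2 .
\end{equation}
Note that $\eta\to0$ and $m\eta^2\to\infty$. Moreover, $K^2/m\to\infty$ if $s<1$,
and $K^2/m\to0$ if $s\ge1$. The next lemma provides the ruler.

\begin{Lem}\label{lem:ruler}
There are $a=a_m\in\{-1,0,1\}^{K^2}$, with $a=0$ if $s\ge1$, and functions
$\hat v=\hat v_m$ of the ranks such that $\E\|v-\hat v(\bR)\|^2=o(m)$ for a sample
from $c_{\eta a}$.
\end{Lem}

\begin{proof}
\emph{The case $s\ge1$.} The sample is uniform on the square, and $\E\|v\|^2=m$.
Take $\hat v=\E[v\mid\bR]$. The map $f(u)=(\varphi(Ku-h))_{0\le h<K}$ is
$O(K)$-Lipschitz, with $\int_0^1f=0$ and $\int_0^1\|f\|^2=1$. Let
$\bar f(r)=\E f(U_{(r)})$, where $U_{(r)}$ is the $r$th of $m$ uniform order
statistics. Then $\sum_r\bar f(r)=0$. Since $\Var U_{(r)}\le1/m$, we also have
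$m^{-1}\sum_r\|\bar f(r)\|^2\ge1-O(K^2/m)$. Now
$\hat v_z=\sum_i\bar f_{z_1}(R_{i1})\bar f_{z_2}(R_{i2})$, and the variance formula
for linear rank statistics gives
\[
  \E\|\hat v\|^2=\frac1{m-1}\Bigl(\sum_r\|\bar f(r)\|^2\Bigr)^2\ge m\{1-o(1)\}.
\]
Hence $\E\|v-\hat v\|^2=m-\E\|\hat v\|^2=o(m)$.

\smallskip
\emph{The case $s<1$.} Let $A$ be uniform on $\{-1,1\}^{K^2}$, and draw the sample
from $c_{\eta A}$. By \eqref{eq:mom} and a second-order expansion of $x\log x$,
\begin{equation}\label{eq:three}
\begin{gathered}
  \E\langle A,v\rangle=m\eta,\qquad \E\|v\|^2\sim m,\\
  I(A;Y_1,\ldots,Y_m)\le m\,\E\KL(c_{\eta A}\,\|\,1)\sim\tfrac12m\eta^2 .
\end{gathered}
\end{equation}

We first approximate $v$ from the ranks and a little side information. Put
$M=\lceil\ell^2K^2/m\rceil$. Let $G_{mj}$ be the marginal empirical distribution
functions, and let $H=(G_{mj}(h/M))_{j\le2,\,h\le M}$. The number of possible values
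of $H$ has logarithm at most
\begin{equation}\label{eq:ent}
  2M\log(m+1)\lesssim\ell^3K^2/m=o(m\eta^2),
\end{equation}
because $K^{2+2s}\le m^2/\ell^4$. The integer $h$ with $h/M<Y_{ij}\le(h+1)/M$ is
determined by $(\bR,H)$, and hence so is
\[
  \tilde Y_{ij}=h/M+R_{ij}/m-G_{mj}(h/M).
\]
Define $\tilde v$ like $v$, with $\tilde Y_i$ in place of $Y_i$. The margins are
uniform. Thus \eqref{eq:osc} gives $K\max_i|\tilde Y_i-Y_i|\lesssim\ell^{-1/2}$ with
probability $1-O(m^{-2})$. On this event, $|v_z-\tilde v_z|\lesssim\ell^{-1/2}n_z$,
where $n_z$ counts the points in the grid square $z$ and its eight neighbors. We
have $\sum_z\E n_z^2\lesssim m+m^2/K^2\lesssim m$, while $\|v-\tilde v\|\lesssim m$
always holds. Therefore,
\begin{equation}\label{eq:quant}
  \E\|v-\tilde v\|^2=o(m).
\end{equation}
Applying \eqref{eq:info} to $v-\tilde v$ and using \eqref{eq:three}, we obtain
$\E\langle A,\tilde v\rangle\sim m\eta$. Also, $\E\|\tilde v\|^2\sim m$.

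Next, we remove the side information. Let $H'$ be a conditionally independent copy
of $H$ given $(A,\bR)$. Construct $\tilde v'$ from $(\bR,H')$, and put
$W=(\tilde v+\tilde v')/2$. Then $\E\langle A,W\rangle\sim m\eta$. By
\eqref{eq:three} and \eqref{eq:ent},
\[
  I(A;W)\le I(A;\bR)+4M\log(m+1)\le\tfrac12m\eta^2\{1+o(1)\}.
\]
Inequality \eqref{eq:info} now forces $\E\|W\|^2\ge m\{1-o(1)\}$. By the
parallelogram identity,
\[
  2\,\E\bigl\|\tilde v-\E[\tilde v\mid A,\bR]\bigr\|^2
  =\E\|\tilde v-\tilde v'\|^2=4\,\E\|\tilde v\|^2-4\,\E\|W\|^2=o(m).
\]
Together with \eqref{eq:quant}, this gives
$\E\|v-\E[\tilde v\mid A,\bR]\|^2=o(m)$. Choose a value $a$ of $A$ for which the
conditional expectation of this squared error does not exceed its mean.
\end{proof}

We add to the ruler a hypercube of small perturbations, as in Assouad's method
\cite{Tsy}.

\step{Step 1. The posterior.} Fix $t>1$ and put $\eps=t/\sqrt m$, so that
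$\eps\le\eta$ eventually. Let $\theta$ be uniform on $\{-1,1\}^{K^2}$. Draw
$U_1,\ldots,U_n$ from the copula $C_\theta$ with density $c_{\eta a+\eps\theta}$.
The likelihood factorizes over $z$, so the $\theta_z$ are independent given the
data. Let $\mu_z$ be their posterior means. By Pinsker's inequality, applied to the
two values of $\theta_z$ with the other signs fixed,
\[
  \max_z\E|\mu_z|\lesssim(n\eps^2/K^2)^{1/2}
  \lesssim t\{n\ell^4/N_s(m)\}^{1/2}\to0 .
\]
Put $\xi=\theta-\mu$. Given the data, its coordinates are independent and centered,
with variances at most one. Define a random set of rank arrays by
\[
  B=\bigl\{\boldsymbol r:\ \|\hat v(\boldsymbol r)\|^2\le tm,\quad
  \langle\xi,\hat v(\boldsymbol r)\rangle\ge t\sqrt m/2\bigr\}.
\]
Chebyshev's inequality gives $\Pr(\boldsymbol r\in B\mid\text{data})\le4/t$ for
every $\boldsymbol r$. Hence $\E\hat P(B)\le4/t$ for every estimator $\hat P$.

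\step{Step 2. The true probability of $B$.} Let $Y_1,\ldots,Y_m$ be drawn from
$C_\theta$, independently of the data given $\theta$. Given $\theta$ and the data,
$\langle\xi,v\rangle$ has variance at most $4Lm$ and mean
\[
  t\sqrt m\,\{1-K^{-2}\langle\mu,\theta\rangle\}+m\eta K^{-2}\langle\xi,a\rangle .
\]
The expression in braces tends to one in probability. The last term vanishes if
$s\ge1$. If $s<1$, its second moment is at most $m^2\eta^2/K^2=o(m)$. Furthermore,
$\E\|v\|^2\sim m$ by \eqref{eq:mom}. Thus, with probability at least
$1-\kappa/t-o(1)$,
\begin{equation}\label{eq:vgood}
  \langle\xi,v\rangle\ge3t\sqrt m/4,\qquad\|v\|^2\le tm/4 .
\end{equation}

It remains to replace $v$ by $\hat v(\bR)$. Let $\Pr_0$ be the joint law under
which the $Y_i$ are drawn instead from $c_{\eta a}$, independently of $\theta$ and
the data. By Lemma~\ref{lem:ruler} and the properties of $\xi$,
\[
  \E_0\langle\xi,v-\hat v\rangle^2\le\E_0\|v-\hat v\|^2=o(m).
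\]
The likelihood ratio $d\Pr/d\Pr_0$ has second moment at most
$(1+L\eps^2)^m\le e^{Lt^2}$ under $\Pr_0$. Hence $\langle\xi,v-\hat v\rangle$ and
$\|v-\hat v\|$ are $o_p(\sqrt m)$ under $\Pr$ as well. With \eqref{eq:vgood}, this
gives $\E\Law(C_\theta)(B)\ge1-\kappa/t-o(1)$.

Combining the two steps, we find
$\E\,\TV(\hat P,\Law(C_\theta))\ge1-(\kappa+4)/t-o(1)$, uniformly in $\hat P$.
Since $t$ is arbitrary, the theorem follows. \qed

\subsection*{Proof of Proposition~\ref{prop:sub}}

Both laws are invariant under relabeling of the points. It therefore suffices to
compare the probabilities $p(\pi)$ and $\hat p(\pi)$ that they assign to the
patterns $\pi=\{R_1,\ldots,R_m\}$. Here $\hat p(\pi)$ is the fraction of the
$m$-subsets of $U_1,\ldots,U_n$ with pattern $\pi$, and $\E\hat p(\pi)=p(\pi)>0$.

\step{Step 1. A truncated second moment.} Put $\Delta=\sqrt{\lambda/m}$. Call a
collection of points \emph{separated} if, in each coordinate, they are at distance
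at least $n^{-3}$ from each other and from $0$ and $1$. Call $(Y_1,\ldots,Y_m)$
\emph{good} if
\begin{enumerate}
\item[(i)] it is separated;
\item[(ii)] $|R_i/m-Y_i|\le\Delta$ for all $i$;
\item[(iii)] every closed square of side $2\Delta$ contains at most $b\lambda$ of
the points $R_i/m$.
\end{enumerate}
For a large constant $b=b(L)$, a sample from $C$ is good with probability
$1-O(1/n)$. For (i), use a union bound, and for (ii), the
Dvoretzky--Kiefer--Wolfowitz inequality. Given (ii), property (iii) follows from
Chernoff's bound for the counts in the $O(n)$ squares of a grid of mesh $4\Delta$.
Their means are at most $16L\lambda$.

Let $\hat p_0(\pi)$ be the fraction of $m$-subsets that are good and have pattern
$\pi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
  \E\sum_\pi|\hat p(\pi)-p(\pi)|
  \le O(1/n)+\Bigl\{\sum_\pi\frac{\Var\hat p_0(\pi)}{p(\pi)}\Bigr\}^{1/2}.
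\end{equation}
For $y=(y_1,\ldots,y_k)$, let $g_k(\pi\mid y)$ be the probability that the sample
is good and has pattern $\pi$, given $(Y_1,\ldots,Y_k)=y$. Two independent uniform
$m$-subsets share exactly $k$ elements with probability at most
$\binom mk(m/n)^k$. Hence
\[
  \Var\hat p_0(\pi)\le\sum_{k=1}^m\binom mk\Bigl(\frac mn\Bigr)^k
  \E\,g_k(\pi\mid Y_1,\ldots,Y_k)^2 .
\]

Let $Z=(\pi,R_1,\ldots,R_k)$. Write $P(z)$ for its probability function, and
$P(z\mid y)$ for the conditional one. By exchangeability,
$P(z)=p(\pi)(m-k)!/m!$ for every possible value $z$ with first component $\pi$.
Given $\pi$ and $y$, properties (ii) and (iii) leave at most $(b\lambda)^k$ values
of $z$ that contribute to $g_k(\pi\mid y)$. Another application of the
Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:series}
  \sum_\pi\frac{\Var\hat p_0(\pi)}{p(\pi)}
  \le\sum_{k=1}^m\Bigl(\frac{b\lambda m}n\Bigr)^k\frac{J_k}{k!},
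  \qquad
  J_k=\int_{y\text{ separated}}\sum_z\frac{P(z\mid y)^2}{P(z)}\,dC^{\otimes k}(y).
\end{equation}

\step{Step 2. Deformations that preserve the ranks.} We bound the integrand by
moving the $k$ fixed points. The idea of absorbing a shift in a slow deformation
comes from proofs of the Mermin--Wagner theorem \cite{Pfi}. Put
\[
  \delta=m^{-1/(1+s)},\qquad w=m\delta^2,
\]
so that $1/m\le w\le1$ and $mw\delta^{2s}=1$. Fix a separated $y$. For $l\le k$ and
$j\le2$, define
\begin{gather*}
  w_{lj}=\min\bigl\{w,\ \operatorname{dist}
     (y_{lj},\{0,1,y_{1j},\ldots,y_{l-1,j}\})\bigr\},\qquad
  \tau_{lj}=\frac{\min(w_{lj},\sqrt{w_{lj}/m})}{48\lambda},\\
  h_j(u)=\sum_{l=1}^kt_{lj}\Bigl(1-\frac{|u-y_{lj}|}{w_{lj}}\Bigr)_+,
  \qquad|t_{lj}|\le\tau_{lj}.
\end{gather*}
Among the tents in this sum with $w_{lj}\in(a/2,a]$, any two centers are more than
$a/2$ apart. Thus at most four of them are positive at a given point. All $w_{lj}$
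lie in $[n^{-3},1]$, so at most $4(3\log_2n+1)\le24\lambda$ tents are positive at
any point. It follows that
\begin{equation}\label{eq:h}
  |h_j'|\le\tfrac12\ \text{a.e.},\qquad|h_j|\le\delta,\qquad
  \int(h_j')^2\le24\lambda\sum_l\frac{2\tau_{lj}^2}{w_{lj}}\le\frac km .
\end{equation}
The support of $h_j$ has length at most $2kw$.

The map $\phi(x)=(x_1+h_1(x_1),\,x_2+h_2(x_2))$ is a bi-Lipschitz bijection of the
unit square and is increasing in each coordinate. Put
$y'=(\phi(y_1),\ldots,\phi(y_k))$. Applying $\phi^{-1}$ to all $m$ points does not
change $Z$. Hence $P(\cdot\mid y')$ is the law of $Z$ when the first $k$ points
equal $y$ and the others are drawn from the density
\[
  c^\phi(x)=c(\phi(x))\{1+h_1'(x_1)\}\{1+h_2'(x_2)\}\ge1/(4L).
\]
By Condition~\ref{cond} and \eqref{eq:h},
$\int(c-c^\phi)^2/c^\phi\lesssim k/m+kw\delta^{2s}=2k/m$. The data processing
inequality for the chi-square divergence now gives
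\begin{equation}\label{eq:shift}
  \sum_z\frac{P(z\mid y)^2}{P(z\mid y')}
  \le\Bigl(1+\int\frac{(c-c^\phi)^2}{c^\phi}\Bigr)^{m-k}\le e^{\kappa k}.
\end{equation}

The $l$th tent equals one at $y_{lj}$ and vanishes at
$y_{1j},\ldots,y_{l-1,j}$. Therefore $(t_{lj})\mapsto y'$ is affine and triangular,
with unit diagonal. Its image $\Omega$ has volume $|\Omega|=\prod_{l,j}2\tau_{lj}$,
and $P(z)\ge L^{-k}\int_\Omega P(z\mid y')\,dy'$. By the convexity of
$u\mapsto1/u$ and \eqref{eq:shift},
\begin{equation}\label{eq:vol}
  \sum_z\frac{P(z\mid y)^2}{P(z)}
  \le\frac{L^k}{|\Omega|^2}\int_\Omega\sum_z\frac{P(z\mid y)^2}{P(z\mid y')}\,dy'
  \le\kappa^k\prod_{l,j}\tau_{lj}^{-1}.
\end{equation}

\step{Step 3. Integration.} Let $D(u)$ be the distance from $u$ to
$\{0,1,y_{1j},\ldots,y_{l-1,j}\}$. These points divide $[0,1]$ into $l$ intervals.
Hence $\int_0^1D^{-1/2}\lesssim\sqrt l$ and
$\int_0^1D^{-1}\ind\{D\ge n^{-3}\}\lesssim l\lambda$. Since
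$1/w\le\sqrt{m/w}=1/\delta$ and $l\le k\le m\le\delta^{-2}$, we obtain
\[
  \int_0^1\frac{\ind\{w_{lj}\ge n^{-3}\}}{\tau_{lj}}\,dy_{lj}
  \lesssim\lambda\bigl(\delta^{-1}+l\lambda+\sqrt{ml}\,\bigr)
  \lesssim\lambda^2\delta^{-1}\sqrt k ,
\]
whatever the values of the earlier points. Use $c\le L$ and integrate
\eqref{eq:vol} in the order $l=k,\ldots,1$. This gives
$J_k\le(\kappa\lambda^4\delta^{-2}k)^k$. As $k^k\le e^kk!$ and
$m\delta^{-2}=N_s(m)$, the sum in \eqref{eq:series} is at most
$\sum_{k\ge1}(\kappa\rho_{m,n})^k$. If $\kappa\rho_{m,n}\le1/2$, the claim follows
from \eqref{eq:cs}. Otherwise it is trivial. \qed

\subsection*{Proof of Theorem~\ref{thm:beta}}

To bound the smoothing bias, we need the following comparison. It says that the
ranks see a perturbation only through the cells of a random grid.

\begin{Lem}\label{lem:grid}
Let $C_0,C_1$ be copulas with densities bounded away from zero and infinity, and
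put $C_t=(1-t)C_0+tC_1$. Then
\[
  \TV\bigl(\Law(C_0),\Law(C_1)\bigr)^2
  \le5m\sup_{0\le t\le1}\E\sum_Q\frac{\{C_1(Q)-C_0(Q)\}^2}{C_t(Q)},
\]
where $Q$ ranges over the $m^2$ rectangles cut out by the horizontal and vertical
lines through $m-1$ independent points from $C_t$.
\end{Lem}

\begin{proof}
Let $Y_1,\ldots,Y_m$ be drawn from $C_t$, with density $c_t$, and put
$f=(c_1-c_0)/c_t$. Let $Q_i$ be the rectangle containing $Y_i$ in the grid through
the other points. Define
\[
  \xi_i=\E[f(Y_i)\mid Q_i,(Y_l)_{l\ne i}]=\frac{C_1(Q_i)-C_0(Q_i)}{C_t(Q_i)} .
\]
The ranks are a function of $Q_i$ and $(Y_l)_{l\ne i}$. Thus, for every $B$,
\[
  \frac d{dt}\Law(C_t)(B)=\E\Bigl[\ind\{\bR\in B\}\sum_if(Y_i)\Bigr]
  =\E\Bigl[\ind\{\bR\in B\}\sum_i\xi_i\Bigr].
\]
It suffices to prove that $\E(\sum_i\xi_i)^2\le5m\,\E\xi_1^2$.

For $l\ne i$, define $Q_i^l$ and $\xi_i^l$ in the same way after deleting $Y_l$.
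Both $\xi_i$ and $\xi_i^l$ integrate to zero in $Y_i$, and $\xi_i^l$ does not depend
on $Y_l$. By these properties and symmetry,
\[
  \E\xi_i\xi_l=\E(\xi_i-\xi_i^l)(\xi_l-\xi_l^i)\le\E(\xi_i-\xi_i^l)^2 .
\]
Let $\mathcal F$ be generated by $Q_i^l$ and all points other than $Y_i$. Then
$\xi_i^l=\E[\xi_i\mid\mathcal F]$. Let $D_{il}$ be the event that $Y_i$ and $Y_l$
have consecutive ranks in some coordinate. Equivalently, one of the two lines
through $Y_l$ cuts $Q_i^l$, so $D_{il}\in\mathcal F$. Outside $D_{il}$, we have
$\xi_i=\xi_i^l$. Therefore
$\E(\xi_i-\xi_i^l)^2\le\E[\xi_i^2\ind_{D_{il}}]$. Finally,
$\sum_{l\ne i}\ind_{D_{il}}\le4$, which proves the claim.
\end{proof}

Write $\rho=\rho_{m,n}$. We may assume that $n$ is large and $\rho\le1$. Note that
$m^2\lambda^5/n\le\rho$. Put
\[
  \mu_n=\frac1n\sum_{i=1}^n
  \beta_{\lceil nU_{i1}\rceil}\otimes\beta_{\lceil nU_{i2}\rceil},
  \qquad\bar C=\E\mu_n .
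\]
The measure $\bar C$ is the Bernstein copula of $C$. We compare $\Law(\copb)$ with
$\Law(\mu_n)$, the latter with $\Law(\bar C)$, and this in turn with $\Law(C)$.

\step{Step 1. From $\copb$ to $\mu_n$.} Let $G_{nj}$ be the empirical distribution
function of $U_{1j},\ldots,U_{nj}$. We work on the event that \eqref{eq:osc} holds
for both $j$. Let $T_j$ interpolate $G_{nj}$ linearly between the multiples of
$1/\lceil\sqrt n\rceil$, and put $T_j(x)=x$ outside $[0,1]$. Then
\[
  |T_j'-1|\lesssim\lambda^{1/2}n^{-1/4},\qquad
  \sup_{[0,1]}|T_j-G_{nj}|\lesssim\lambda^{1/2}n^{-3/4},\qquad
  |R_{ij,n}/n-U_{ij}|\lesssim(\lambda/n)^{1/2}.
\]
In particular, $T_j$ is strictly increasing and preserves ranks.

Put $\bar U_{ij}=\min(U_{ij},1-U_{ij})$ and $e_{ij}=\lambda/(\sqrt n\,\bar U_{ij})$.
Fix $i,j$ with $e_{ij}\le1$, and let $\sigma^2=U_{ij}(1-U_{ij})/n$. Let $r$ be
either $R_{ij,n}$ or $\lceil nU_{ij}\rceil$. The normal law in \eqref{eq:reiss} has
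mean $r/n+O(1/n)$ and variance $\sigma^2\{1+O(e_{ij})\}$. Consequently,
\begin{equation}\label{eq:normal}
  \TV\bigl(\beta_r,\mathcal N(r/n,\sigma^2)\bigr)\lesssim e_{ij}.
\end{equation}
Now put $x_0=\lceil nU_{ij}\rceil/n$, $x_1=R_{ij,n}/n$, and
$g(x)=T_j(x)-x-(x_1-x_0)$. Then $|g(x_0)|\lesssim\lambda^{1/2}n^{-3/4}$ and
$|g'|\lesssim\lambda^{1/2}n^{-1/4}$. For $W\sim\mathcal N(x_0,\sigma^2)$, Gaussian
integration by parts gives $\E(W-x_0)g(W)=\sigma^2\E g'(W)$. By a change of
variables, the divergence of the law of $T_j(W)$ from $\mathcal N(x_1,\sigma^2)$ is
therefore
\begin{equation}\label{eq:kl}
  \E\bigl[g'(W)-\log\{1+g'(W)\}\bigr]+\frac{\E g(W)^2}{2\sigma^2}
  \lesssim\frac\lambda{\sqrt n}+\frac\lambda{n^{3/2}\sigma^2}\lesssim e_{ij}.
\end{equation}

Use the same indices $I_1,\ldots,I_m$ to sample from $\copb$ and $\mu_n$, and apply
$(T_1,T_2)$ to the second sample. With probability at least $1-4m\lambda/\sqrt n$,
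all $e_{I_lj}$ are at most one. In that case, \eqref{eq:normal}, \eqref{eq:kl}, and
Pinsker's inequality bound the conditional total variation distance between the two
samples by a multiple of $\min(1,\chi+\sqrt\chi)\le2\sqrt\chi$, where
\[
  \chi=\sum_{l,j}e_{I_lj}\ind\{e_{I_lj}\le1\}.
\]
Each $U_{I_lj}$ is uniform, so $\E\chi\lesssim m\lambda^2/\sqrt n$. Hence
\[
  \E\,\TV\bigl(\Law(\copb),\Law(\mu_n)\bigr)
  \lesssim n^{-2}+m\lambda/\sqrt n+(m\lambda^2/\sqrt n)^{1/2}\lesssim\rho^{1/4}.
\]

\step{Step 2. From $\mu_n$ to $\bar C$.} The density of $\bar C$ is
\[
  \bar c(x)=\E\,c\Bigl(\frac{S_1+W_1}n,\frac{S_2+W_2}n\Bigr),
\]
where $S_j\sim\operatorname{Bin}(n-1,x_j)$, the $W_j$ are uniform on $[0,1]$, and
all four variables are independent. Thus $1/L\le\bar c\le L$. Coupling the binomial
variables monotonically and using Jensen's inequality, we get
$|\bar c(x)-\bar c(x')|\le2L|x-x'|^s$. So $\bar C\in\mathcal H_s(2L)$.

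Given the data, draw
$V_i\sim\beta_{\lceil nU_{i1}\rceil}\otimes\beta_{\lceil nU_{i2}\rceil}$
independently for $i\le n$. Unconditionally, the $V_i$ are a random sample from
$\bar C$. Let $\hat P^V$ be their subsampling law. Given the data and the event
that its indices are distinct, a sample of size $m$ from $\mu_n$ has rank law
$\E[\hat P^V\mid U_1,\ldots,U_n]$. Jensen's inequality and
Proposition~\ref{prop:sub} give
\[
  \E\,\TV\bigl(\Law(\mu_n),\Law(\bar C)\bigr)
  \le\frac{m^2}{2n}+\E\,\TV\bigl(\hat P^V,\Law(\bar C)\bigr)\lesssim\rho^{1/2}.
\]

\step{Step 3. From $\bar C$ to $C$.} For an interval $J$, the derivative of
$F(x)=C([0,x]\times J)$ is $s$-H\"older with constant $L|J|$. If
$S\sim\operatorname{Bin}(n,x)$, Taylor's formula gives
$|\E F(S/n)-F(x)|\le L|J|n^{-(1+s)/2}$. For a rectangle $Q$, the value $\bar C(Q)$
is the expected $C$-measure of the rectangle obtained by replacing each endpoint
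$x$ by such a variable $S/n$. Here the two endpoints of a side are coupled
monotonically, and the two coordinates are independent. The expected side lengths
are unchanged. Treating one coordinate at a time, we find for a rectangle with
sides $a$ and $b$ that
\[
  |\bar C(Q)-C(Q)|\le\min\bigl\{2Ln^{-(1+s)/2}(a+b),\ Lab\bigr\}.
\]

Apply Lemma~\ref{lem:grid} to $C$ and $\bar C$, using $C_t(Q)\ge ab/L$. The
rectangles with $\min(a,b)<1/n$ have total area at most $2m/n$, so they contribute
$O(m/n)$ to the sum. The others contribute at most a multiple of
$n^{-1-s}\sum(a/b+b/a)$. In each coordinate, the $m$ side lengths sum to one. They
are uniform spacings, each with a density bounded by $m$. Hence the expectation of
the last sum is at most $2m^2\int_{1/n}^1db/b=2m^2\lambda$, and
\[
  \TV\bigl(\Law(\bar C),\Law(C)\bigr)^2
  \lesssim\frac{m^2}n+\frac{m^3\lambda}{n^{1+s}}\le\rho+\rho^{1+s}.
\]
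The three steps together prove the theorem. \qed

\subsection*{Proof of Theorem~\ref{thm:sat}}

We have $q\to\infty$ and $q^{20}\le m\le n$.

\step{Step 1. The true law.} Condition on $Y_3,\ldots,Y_m$, and let
$g_{1j},\ldots,g_{m-1,j}$ be their spacings in coordinate $j$. The density of
$(Y_1,Y_2)$ is at most $L^2$. Thus the conditional probability that $T$ counts the
pair $\{1,2\}$ is at most
\[
  L^2\sum_{\substack{r,r'\le mq^{-16}\\|r-r'|\le q^3}}g_{r1}g_{r'1}
  \sum_{|h-h'|\le q^{11}}g_{h2}g_{h'2}.
\]
Each spacing has fourth moment $O(m^{-4})$. By H\"older's inequality, each of the
$O(m^2q^{-2})$ products has expectation $O(m^{-4})$. Summing over the pairs gives
$\E T\lesssim q^{-2}\to0$.

\step{Step 2. The bootstrap law.} Fix the data, and let
$\mathcal I=\{i:R_{i1,n}\le nq^{-18}\}$, a set of size $\lfloor nq^{-18}\rfloor$.
In Algorithm~\ref{alg}, let $N$ count the pairs $i<l$ with
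$I_i=I_l\in\mathcal I$. Then
\[
  \E N=\binom m2\frac{|\mathcal I|}{n^2}\sim\frac{q^2}2,\qquad
  \Var N\le\E N+\frac{m^3|\mathcal I|}{n^3}\lesssim\E N,
\]
so $N/\E N\to1$ in probability.

Condition on $I_1=I_2\in\mathcal I$. The points $V_3,\ldots,V_m$ remain an
independent sample from $\copb$, whose margins are uniform. The law $\beta_r$ has
mean at most $r/n$ and variance at most $\min\{r/n^2,1/(4n)\}$. Since
$m/\sqrt n=q^{10}$, the conditional expectations satisfy
\[
  \E R_{11}=\E R_{21}\le2+mq^{-18},\qquad
  \E|R_{11}-R_{21}|\le1+\sqrt2\,q,\qquad
  \E|R_{12}-R_{22}|\le1+q^{10}.
\]
By Markov's inequality, $T$ misses this pair with conditional probability $O(1/q)$.
The number of pairs counted by $N$ but not by $T$ thus has expectation $o(\E N)$.
Hence $T>0$ with probability tending to one. None of the bounds depends on the
data. \qed

\subsection*{Proof of Proposition~\ref{prop:smooth}}

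Divide the unit square into $K^2$ equal squares, where
$K=\lceil(n/\lambda)^{1/(2s+2)}\rceil$. Let $\Pi(u,x)$ be the kernel of the $L^2$
projection onto the functions that are, on each square, polynomials of degree less
than $s$ in each variable. For $u$ in a square $Q$, the function $\Pi(u,\cdot)$
vanishes outside $Q$. On $Q$, it is $O(K^2)$ and $O(K^3)$-Lipschitz. The estimator
$n^{-1}\sum_i\Pi(\cdot,U_i)$ therefore has mean integrated squared error
$O(K^{-2s}+K^2/n)$.

Put $\hat U_i=(R_{i1,n},R_{i2,n})/n$ and $\Delta=\sqrt{2\lambda/n}$, and note that
$K\Delta\lesssim1$. With probability at least $1-4n^{-4}$, we have
$|\hat U_i-U_i|\le\Delta$ for all $i$. On this event,
\[
  |\Pi(u,\hat U_i)-\Pi(u,U_i)|\lesssim
  D_i:=K^3\Delta\ind\{U_i\in Q\}
  +K^2\ind\{\operatorname{dist}(U_i,\partial Q)\le\Delta\}.
\]
The $D_i$ are independent, with $\E D_i\lesssim K\Delta$ and
$\E D_i^2\lesssim K^2$. The exceptional event contributes $O(K^4n^{-4})$ to the
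squared error. Hence $\tilde c=n^{-1}\sum_i\Pi(\cdot,\hat U_i)$ satisfies
\[
  \E\int(\tilde c-c)^2\lesssim K^{-2s}+K^2\lambda/n\lesssim(\lambda/n)^{s/(s+1)}.
\]
Project $\tilde c$ in $L^2$ onto the closed convex set of square-integrable copula
densities. This does not increase the error, and it yields the density $\hat c$ of
a copula $\hat C_n$. Finally,
$\KL(\hat C_n^{\otimes m}\,\|\,C^{\otimes m})\le mL\int(\hat c-c)^2$, and Pinsker's
inequality completes the proof. \qed

\subsection*{Proof of Corollary~\ref{cor}}

The minimax exponent follows from Theorems~\ref{thm:lower} and \ref{thm:beta} and
Proposition~\ref{prop:smooth}. For $s\le1$, the same two theorems give the exponent
of the smoothed beta bootstrap. For $s>1$, use Theorem~\ref{thm:sat} together with
Theorem~\ref{thm:beta} and the inclusion $\Hs\subset\mathcal H_1(2L)$. \qed

\end{document}
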